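\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\ravg}{r_{\mathrm{avg}}}
\newcommand{\vavg}{v_{\mathrm{avg}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
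\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Proj}{Proj}

\title{Online Contextual Decision-Making without Relabeling:\\ A Half-Order Dual Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Smart Predict-then-Optimize (SPO) method of Liu and Grigas for online decisions under resource constraints relabels its entire training set with the current dual prices in every round. We ask what is lost if each sample instead keeps the price of the round in which it arrived. For projected gradient dual updates with step-size $\eta$ and hypothesis classes learned at the parametric rate, we show that the worst-case average regret is $\Theta(\min\{1,\eta^{1/3}+1/(\eta T)\})$. This is $T^{-1/6}$ at the usual step-size and $T^{-1/4}$ at the best one. The lower bound needs one resource and no context, and it holds for the SPO, SPO+ and least squares losses. Our main result is that changing only the dual update removes this polynomial loss. If the price is a sum of past consumption errors weighted by the inverse square root of their age, then plain empirical SPO minimization on the unrevised labels has regret $\calO(T^{-\alpha})$ for classes with learning rate $n^{-\alpha}$, $\alpha<1/2$, and regret $\calO(T^{-1/2}\log^{5/2}T)$ for $\alpha=1/2$. Up to the logarithm, these are the rates known with relabeling. They hold for concave utilities and for hard and soft convex constraints, with no dependence on the number of resources.
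\end{abstract}

\section{Introduction}

Many online systems divide the work of allocating resources between a controller and a learner. The controller sets a price for each resource. The learner uses contextual information to predict the reward of each available decision, net of the priced consumption. Prices change as budgets are spent, so the system has to decide which prices should be used to label the data that it collected in the past.

\citet{LG22} combine online mirror descent for the prices with the Smart Predict-then-Optimize (SPO) losses of \citet{EG22} for the learner. In every round their algorithm recomputes all past labels at the newest price and then minimizes the empirical loss. If the excess risk of the learner decays like $n^{-\alpha}$, their average regret is $\calO(T^{-1/2}+T^{-\alpha})$. They point out that they train with the current dual variables and not the earlier ones, and motivate the choice by the intuition that the current ones are closer to optimal. The alternative is not analyzed. Yet it is what happens whenever the training set is a log that is only appended to, or the learner is a separate party that fits a model to its own profits at the prices it was actually charged. We call such labels \emph{stale}, and we ask whether relabeling is necessary.

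The answer has two parts. With projected gradient updates it is necessary: we determine the worst-case regret with stale labels for every constant step-size in the parametric case, and it is never better than $T^{-1/4}$. However, a different price update recovers the rates of \citet{LG22}, up to logarithms at $\alpha=1/2$, from the same learner and without revising a single label. Gradient descent sets the price by summing the past consumption errors. Our update applies the square root of the summation operator instead. The analysis rests on the observation that, summed over time, an empirical risk minimizer responds well to \emph{every} weighted average of its past prices whose weights decrease with age. We choose the prices so that one such average is exactly a dual averaging iterate, and we use a second one to show that the prices stay bounded in mean square.

Primal-dual methods usually let the primal side respond to the current price \citep{AD15,BLM23,ABDLW18}. Recent decision-focused work in the offline setting differentiates through the prices \citep{HSKGV26} or trains with a loss that does not involve them \citep{GL26}. Relabeling can also be avoided by replacing the learner with one that has low regret against adversarial payoffs \citep{ISSS22}; see \citet{WSS24} for oracle-efficient learners of this kind under i.i.d.\ contexts. Plain empirical risk minimization has no such guarantee, and we know of no earlier regret bound for it in this problem. In the absence of noise it responds to the average past price, as in the methods of \citet{NS15} and \citet{C19}. A cube root of the drift is familiar from learning with a sliding window \citep{BL97}, although our learner has no window and our drift is generated by the algorithm itself. \citet{BLMS22} analyze dual updates that convolve past gradients, also by frequency-domain methods, with a primal side that responds exactly to the current price.

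We borrow several tools. Lemma~\ref{lem:leader} extends the be-the-leader lemma \citep{KV05} and is a form of the multiplier inequalities of \citet{ZF68} and \citet{WB68}, which \citet{LRP16} applied to optimization algorithms. Our kernel is the classical fractional sum of order $1/2$ \citep{L86}, whose square root property is also used in private counting \citep{FHU23}. Auxiliary consumption targets are a standard device \citep{N10}, and the first part of Lemma~\ref{lem:noise} follows the argument for vector contraction in \citet{M16}.

\paragraph{Notation.}
Vector norms are Euclidean and matrix norms are operator norms. We write $f^*$ for the Fenchel conjugate of $f$, $d_\calV$ for the distance to a set $\calV$, and $\osc f:=\sup f-\inf f$. For sequences $(a_j)_{j\ge0}$ and $(f_s)_{s\ge1}$, let $(a*f)_t:=\sum_{s=1}^t a_{t-s}f_s$ and $A_t(a):=\sum_{j=0}^{t-1}a_j$. Empty sums are zero. The letter $C$ denotes an absolute constant that may change from line to line.

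\section{Online contextual convex optimization with stale labels}

We use the model of \citet{LG22}. There are $T\ge2$ rounds, a compact convex decision set $\calS\subseteq\bbR^d$, a closed convex set $\calV\subseteq\bbR^m$ of feasible consumption vectors, and a concave $L$-Lipschitz utility $u:\bbR^m\to\bbR$ with $u(0)=0$. The context $x_t$, reward vector $r_t\in\bbR^d$ and consumption matrix $V_t\in\bbR^{d\times m}$ form an i.i.d.\ sequence of triples with unknown law, and $\calF_t$ is the $\sigma$-field of the first $t$ triples. After seeing $x_t$, the decision-maker picks $w_t\in\calS$. It then sees $(r_t,V_t)$, earns $r_t^\top w_t$ and consumes $v_t:=V_t^\top w_t$. With $\ravg:=\frac1T\sum_t r_t^\top w_t$ and $\vavg:=\frac1T\sum_t v_t$, the aim is to make $\ravg+u(\vavg)$ large and keep $\vavg$ in $\calV$. We scale the problem so that $\|w\|\le1$ on $\calS$, and $\|r_t\|\le1$ and $\|V_t\|\le1$ almost surely.

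\paragraph{Prices and meta-procedure.}
Fix an oracle $w^*(c)\in\arg\max_{w\in\calS}c^\top w$, a loss $\ell$, and a class $\calH$ of models that map a context to a predicted net reward vector in $\bbR^d$. Algorithm~\ref{alg:meta} describes one round. The price $p_t\in\bbR^m$ is $\calF_{t-1}$-measurable, and it influences decisions only through the label $c_t$. Using $r_s-V_sp_{t+1}$ in place of $c_s$ in the last line gives the training step of \citet{LG22}, for a class whose consumption prediction $\hat V$ is fixed at zero. We assume throughout that minimizers exist and that all selections and suprema are measurable. Ties may be broken arbitrarily.

\begin{algorithm}[H]
Observe $x_t$ and decide $w_t\gets w^*(g_t(x_t))$\;
Observe $(r_t,V_t)$ and append $(x_t,c_t)$ to the training set, where $c_t\gets r_t-V_tp_t$\;
Choose the next price $p_{t+1}$\;
Fit $g_{t+1}\in\arg\min_{g\in\calH}\sum_{s=1}^t\ell(g(x_s),c_s)$\;
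\caption{A meta-procedure with stale labels, round $t$}\label{alg:meta}
\end{algorithm}

\paragraph{Benchmark.}
Let $\Pi:=\{w^*\circ g:g\in\calH\}$. For a policy $\pi$, put $\rew(\pi):=\bbE[r^\top\pi(x)]$ and $\con(\pi):=\bbE[V^\top\pi(x)]$. Let $\calK$ be the closed convex hull of $\{(\rew(\pi),\con(\pi)):\pi\in\Pi\}$. We compete with the best feasible mixture,
\[
\OPT:=\max\{\rho+u(v):(\rho,v)\in\calK,\ v\in\calV\}.
\]
We assume that this problem is feasible and denote a maximizer by $(\rho^*,v^*)$. If $\Pi$ contains, for each $p$, a maximizer of $\rew(\pi)-p^\top\con(\pi)$ over all policies, then by conjugate duality $\OPT$ is the static benchmark of \citet{LG22}. Our results do not need this well-specification.

\section{An online algorithm using predict-then-optimize and a half-order update}

We first describe the learner and then the two price updates that we compare.

\subsection{Prediction model updating with the SPO loss}

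The SPO loss is $\ell_{\mathrm{SPO}}(\hat c,c):=c^\top(w^*(c)-w^*(\hat c))$. With this loss, the policy $\pi_{t+1}:=w^*\circ g_{t+1}$ satisfies
\begin{equation}\label{eq:leader}
\pi_{t+1}\in\arg\max_{\pi\in\Pi}\sum_{s=1}^t c_s^\top\pi(x_s).
\end{equation}
Our upper bounds concern this learner. The lower bound also covers the least squares loss $\|\hat c-c\|^2$ and the SPO+ loss, which for maximization is $\max_{w\in\calS}(2\hat c-c)^\top(w-w^*(c))$. We measure the size of the class by its Gaussian complexity.

\begin{assumption}\label{as:complexity}
There are $\kappa\ge1$ and $\alpha\in(0,1/2]$ such that
\[
\bbE\sup_{\pi\in\Pi}\sum_{i=1}^n\gamma_i^\top\pi(x_i)\le\kappa n^{1-\alpha}\qquad\text{for all }n\le T,
\]
where the $\gamma_i$ are standard Gaussian vectors, independent of each other and of the contexts.
\end{assumption}

This is the usual sufficient condition for excess SPO risk $\calO(n^{-\alpha})$ at a fixed price. A finite class satisfies it with $\alpha=1/2$ and $\kappa=\max\{1,\sqrt{2\log|\Pi|}\}$.

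\subsection{Dual variable updates}

\paragraph{Projected gradient descent.}
Let $\Lambda$ and $\Theta$ be the domains of $(-u)^*$ and $d_\calV^*$, which lie in the balls of radius $L$ and $1$. Given a penalty $\zeta>0$ and a step-size $\eta\in(0,1]$, the Euclidean version of the update in \citet{LG22} starts from $\lambda_1\in\Lambda$ and $\theta_1=0$, and sets
\begin{equation}\label{eq:pgd}
\begin{gathered}
\lambda_{t+1}=\Proj_\Lambda\big(\lambda_t+\eta(v_t-\nabla(-u)^*(\lambda_t))\big),\qquad
\theta_{t+1}=\Proj_\Theta\big(\theta_t+\eta(v_t-\nabla d_\calV^*(\theta_t))\big),\\
p_t=\lambda_t+\zeta\theta_t.
\end{gathered}
\end{equation}
Here $\nabla$ denotes a subgradient. As in that paper, we assume that the updates are well defined and that both step directions have norm at most $G$.

\paragraph{The half-order update.}
For $\beta>0$, define the kernel $a^\beta$ by $(1-\omega)^{-\beta}=\sum_{j\ge0}a^\beta_j\omega^j$. Convolving with $a^\beta$ and then with $a^{\beta'}$ is the same as convolving with $a^{\beta+\beta'}$, and convolving with $a^1$ is summation. For $\beta<1$, the sequence $a_j^\beta=\prod_{i=1}^j(1-\frac{1-\beta}{i})$ is positive, decreasing and at most $(j+1)^{\beta-1}$. In particular, $a_j^{1/2}=\binom{2j}{j}4^{-j}$, which is at least $1/(2\sqrt j)$ for $j\ge1$. Hence
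\[
\sqrt t\le A_t:=A_t(a^{1/2})\le2\sqrt t.
\]
Algorithm~\ref{alg:half} uses this kernel. It keeps a consumption target $z_t$ in $\calZ:=\{z\in\calV:\|z\|\le1\}$ and prices the errors $v_t-z_t$. It has no penalty parameter, and its prices are not projected.

\begin{algorithm}[H]
\KwIn{A gain $\eta>0$.}
Set $p_1\gets0$ and choose any $g_1\in\calH$ and $z_1\in\calZ$\;
\For{$t=1,\dots,T$}{
Observe $x_t$ and decide $w_t\gets w^*(g_t(x_t))$\;
Observe $(r_t,V_t)$, and record $c_t\gets r_t-V_tp_t$ and $e_t\gets v_t-z_t$\;
Update the price $p_{t+1}\gets\eta\sum_{s=1}^t a^{1/2}_{t-s}\,e_s$\;
Update the target $z_{t+1}\in\arg\max_{z\in\calZ}\sum_{s=1}^t\big(u(z)+p_s^\top z\big)$\;
Fit $g_{t+1}\in\arg\min_{g\in\calH}\sum_{s=1}^t\ell_{\mathrm{SPO}}(g(x_s),c_s)$\;
}
\caption{Online contextual decision-making with half-order prices}\label{alg:half}
\end{algorithm}

Let $Q_t:=\sum_{s=1}^te_s$. Two half-order sums make one ordinary sum, so
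\begin{equation}\label{eq:sqrt}
(a^{1/2}*p)_t=\eta Q_{t-1}.
\end{equation}
The weighted average $(a^{1/2}*p)_t/A_t$ of the past prices is therefore a dual averaging iterate \citep{Nes09} with step-size of order $\eta/\sqrt t$.

\section{Regret bounds and analysis}\label{sec:regret}

In this section we state the bounds for both updates. The proofs are in Appendix~\ref{app}.

\paragraph{Projected gradient descent.}
The update \eqref{eq:pgd} is designed for the penalized objective, so we evaluate it by
\[
\Reg_\zeta:=\OPT-\bbE[\ravg+u(\vavg)]+\zeta\,\bbE[d_\calV(\vavg)].
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:complexity}, Algorithm~\ref{alg:meta} with the SPO loss and the prices \eqref{eq:pgd} satisfies
\[
\Reg_\zeta=\calO\Big(\eta^{\alpha/(1+\alpha)}+\frac1{\eta T}\Big),
\]
where the implied constant depends only on $\kappa$, $L$, $G$ and $\zeta$.
\end{theorem}

Optimizing this bound over $\eta$ gives $T^{-\alpha/(1+2\alpha)}$. For $\alpha=1/2$ the bound is sharp at every step-size.

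\begin{theorem}\label{thm:lower}
For each $\zeta\ge1$ there are constants $c_\zeta,C_\zeta>0$ with the following property. For every $T\ge2$ and $\eta\in(0,1]$ there is an instance with $d=m=1$, $u=0$, $\calV=(-\infty,1/2]$, no context and $\calH=\bbR$, on which Algorithm~\ref{alg:meta} with the prices \eqref{eq:pgd} and any of the SPO, SPO+ and least squares losses has
\[
\Reg_\zeta\ge c_\zeta\min\Big\{1,\ \eta^{1/3}+\frac1{\eta T}\Big\}.
\]
If $\eta^{4/3}T\ge C_\zeta$, then $\OPT-\bbE[\ravg]\ge c_\zeta\eta^{1/3}$, and this remains true when the algorithm is stopped upon exhausting its budget.
\end{theorem}

These instances are well specified and satisfy Assumption~\ref{as:complexity} with $\kappa=1$ and $\alpha=1/2$. With relabeling, the learner simply compares the price with a sample mean or median of the rewards, and the theorems of \citet{LG22} give regret $\calO(T^{-1/2})$ for $\eta$ of order $T^{-1/2}$. With stale labels, the same step-size gives $T^{-1/6}$.

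\paragraph{The half-order update.}
We use the sensitivity condition that \citet{LG22} impose for soft constraints, stated for the set $\calK$. The algorithm does not need to know its constant.

\begin{assumption}\label{as:dual}
There is $\zeta_\OPT\ge0$ such that $\rho+u(v)\le\OPT+\zeta_\OPT\,d_\calV(v)$ for all $(\rho,v)\in\calK$. We write $\Gamma:=1+L+\zeta_\OPT$.
\end{assumption}

With soft constraints, the algorithm runs for all $T$ rounds. With hard constraints, $\calV$ contains the ball of radius $B_\calV>0$ about the origin, and the algorithm stops at the first time $\tau$ at which $\frac1T\sum_{s\le\tau}v_s\notin\calV$, or at $\tau=T$ if there is no such time. We then write $\ravg^\tau$ and $\vavg^\tau$ for the totals up to $\tau$, divided by $T$. The following is our main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:complexity} and~\ref{as:dual} hold, and put
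\[
\delta:=\max\Big\{\frac12-\alpha,\ \frac1{3+\log T}\Big\},\qquad
\eta:=\frac{\delta^{3/2}}{\kappa T^{\delta}},\qquad
\calE_T:=\kappa\,\Gamma\,\delta^{-5/2}\,T^{-\alpha}.
\]
With soft constraints, Algorithm~\ref{alg:half} satisfies
\[
\OPT-\bbE[\ravg+u(\vavg)]\le C(1+L)\,\calE_T,\qquad \bbE[d_\calV(\vavg)]\le C\calE_T,
\]
and its prices satisfy $\frac1T\sum_{t=1}^T\bbE\|p_t\|^2\le C\Gamma^2/\delta^2$. With hard constraints, it satisfies
\[
\OPT-\bbE[\ravg^\tau+u(\vavg^\tau)]\le C(1+L)\Big(1+\frac1{B_\calV}\Big)\calE_T.
\]
\end{theorem}

Thus the rate is $\calO(T^{-\alpha})$ for each fixed $\alpha<1/2$, and $\calO(T^{-1/2}\log^{5/2}T)$ for $\alpha=1/2$.

Both upper bounds start from Lemma~\ref{lem:leader}, which lets the analysis filter the labels with any nonincreasing kernel. A window of length $k$ leaves sampling error $k^{-\alpha}$ and, under \eqref{eq:pgd}, lags the current price by $\eta k$. Balancing the two gives Theorem~\ref{thm:upper}. The kernel $a^{1/2}$ has a tail heavy enough to reduce the sampling error to about $T^{-\alpha}$, and by \eqref{eq:sqrt} the half-order update compensates for its lag. The remaining difficulty is that the noise in a label grows with its price, and the only a priori bound on the price is of order $\eta\sqrt T$. Lemma~\ref{lem:prices} resolves this by filtering a second time, with a kernel of order slightly below $1/2$.

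\section{Conclusions and further directions}

An empirical SPO minimizer does not need its labels revised, provided that the prices are chosen with its long memory in mind. Projected gradient descent loses a polynomial factor, while the half-order update loses at most logarithms.

Several questions remain. Our upper bounds require exact minimization of the SPO loss, which is intractable in general, and we have not extended them to convex surrogates. They concern models that predict the net reward, and not models that also receive the current price at decision time. The lower bound is specific to \eqref{eq:pgd} and matches Theorem~\ref{thm:upper} only at $\alpha=1/2$. In particular, it does not show that a fractional update is the only remedy. We also do not know whether the logarithms in Theorem~\ref{thm:main} are necessary.

\appendix

\section{Proofs for Section~\ref{sec:regret}}\label{app}

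Call a sequence \emph{admissible} if it is nonnegative and nonincreasing. Define
\[
\xi_s(\pi):=c_s^\top\pi(x_s)-\rew(\pi)+p_s^\top\con(\pi),\qquad
N_t(a):=\osc\,(a*\xi)_t,\qquad h_s:=1+\|p_s\|,
\]
where the oscillation is taken over $\Pi$. Then $\bbE[\xi_s(\pi)\mid\calF_{s-1}]=0$ and $\|c_s\|\le h_s$. Let $H_n^2:=\frac1n\sum_{s=1}^n\bbE h_s^2$. Under both updates each $p_s$ is a bounded random variable, so all expectations below are finite.

\subsection{Useful lemmas}

The first lemma is deterministic. The kernel $a=(1,0,0,\dots)$ with $b\equiv1$ gives the be-the-leader lemma.

\begin{lemma}\label{lem:leader}
Let $y_1,y_2,\dots$ be real functions on a set, and let $\sigma_{t+1}$ maximize $Y_t:=\sum_{s\le t}y_s$. For all admissible $(a_j)_{j\ge0}$ and $(b_t)_{t\ge1}$, every $n$ and every point $\sigma$,
\[
\sum_{t=1}^nb_t\sum_{s=1}^ta_{t-s}\big(y_s(\sigma_{t+1})-y_s(\sigma)\big)\ge0.
\]
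\end{lemma}

\begin{proof}
After subtracting constants, we may assume $y_s(\sigma)=0$ for all $s$. Then $M_t:=\max Y_t\ge0$, where $Y_t=0$ for $t\le0$. On a finite range, an admissible sequence is a nonnegative combination of indicators of initial segments. It therefore suffices to take $a_j=\one\{j<k\}$ and $b_t=\one\{t\le n'\}$ with $n'\le n$. The inner sum is then $Y_t(\sigma_{t+1})-Y_{t-k}(\sigma_{t+1})\ge M_t-M_{t-k}$. Summing over $t\le n'$ gives at least $M_{n'}+\dots+M_{n'-k+1}\ge0$.
\end{proof}

\begin{lemma}\label{lem:population}
Under \eqref{eq:leader}, on every sample path and for all admissible $a,b$ and all $n\le T$,
\[
\sum_{t=1}^nb_t\sum_{s=1}^ta_{t-s}\Big(\rho^*-\rew(\pi_{t+1})+p_s^\top\big(\con(\pi_{t+1})-v^*\big)\Big)\le\sum_{t=1}^nb_tN_t(a).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:leader} to $y_s(\pi)=\rew(\pi)-p_s^\top\con(\pi)+\xi_s(\pi)$. This gives the claim with $(\rho^*,v^*)$ replaced by $(\rew(\pi),\con(\pi))$, for any $\pi\in\Pi$. The left side is affine in this pair and the right side does not depend on it, so the inequality extends to $\calK$.
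\end{proof}

The next lemma bounds the noise when prices depend on past data and are controlled only in mean square.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:complexity} hold. In parts (b) and (c), suppose that $\delta:=1/2-\alpha>0$.
\begin{enumerate}
\item[(a)] Let $\chi_s\in\{0,1\}$ be $\calF_{s-1}$-measurable, with $\sum_{s\le T}\chi_s\le k$ and $\chi_sh_s\le P$ for an integer $k\le T$ and a constant $P$. Then $\bbE\osc\sum_{s\le T}\chi_s\xi_s\le6P\kappa k^{1-\alpha}$. If $\chi_s=0$ for $s<s_0$, the same bound holds conditionally on $\calF_{s_0-1}$.
\item[(b)] For each fixed interval $I\subseteq\{1,\dots,T\}$,
\[
\bbE\osc\sum_{s\in I}\xi_s\le C\kappa\delta^{-1/2}|I|^{\delta}\Big(\sum_{s\in I}\bbE h_s^2\Big)^{1/2}.
\]
\item[(c)] For $\beta\in(\alpha,1)$ and $n\le T$,
\[
\sum_{t=1}^n\bbE N_t(a^\beta)\le\frac{C\kappa H_n}{\delta^{1/2}(\beta-\alpha)}\,n^{1+\beta-\alpha}.
\]
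\end{enumerate}
\end{lemma}

\begin{proof}
(a) For bounded $f:\Pi\to\bbR$, let
\[
F_j(f):=\bbE\sup_{\pi\in\Pi}\Big\{f(\pi)+3P\sum_{i=1}^j\gamma_i^\top\pi(x_i')\Big\},
\]
where the $x'_i$ are fresh contexts. The functional $F_j$ is convex, and $F_j(f)\ge\sup f$. Condition on $\calF_{s-1}$ and suppose that $\chi_s=1$. With an independent random sign $\sigma$ and an independent standard Gaussian vector $\gamma$,
\[
\bbE F_{j-1}(f+\xi_s)\le\bbE F_{j-1}\big(f+2\sigma c_s^\top\pi(x_s)\big)\le\bbE F_{j-1}\big(f+3P\gamma^\top\pi(x_s)\big)=F_j(f),
\]
where the arguments are read as functions of $\pi$. The first inequality is symmetrization. For the second, fix $(x_s,c_s)$. If $c_s=0$, it is Jensen's inequality. Otherwise realize $\sigma$ as $\sign(c_s^\top\gamma)$. A standard normal variable has mean absolute value above $2/3$, so $\bbE[3P\gamma\mid\sigma]=2\vartheta\sigma c_s$ for some $\vartheta\ge1$. Now use Jensen's inequality and the fact that an even convex function of $\vartheta$ is nondecreasing on $[0,\infty)$.

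Hence $F_{k-\sum_{s\le t}\chi_s}(\sum_{s\le t}\chi_s\xi_s)$ is a supermartingale in $t$. It starts at $F_k(0)\le3P\kappa k^{1-\alpha}$ and ends at or above $\sup_\pi\sum_s\chi_s\xi_s(\pi)$. The same argument applies to $-\xi$. Adding the two bounds proves both statements.

(b) For $i\ge0$, let $I_i:=\{s\in I:2^i\le h_s<2^{i+1}\}$ and $\nu_i:=\bbE|I_i|$. If $\nu_i>0$, cut $I_i$ in time order into groups of $\lceil\nu_i\rceil$ elements, the last possibly shorter. Whether $s$ belongs to the $j$th group is determined by $\calF_{s-1}$. Apply (a) conditionally, on the event that this group starts at $s_0$, and sum over $s_0$. The expected oscillation of the sum over the group is then at most $12\cdot2^i\kappa\lceil\nu_i\rceil^{1-\alpha}$ times the probability that the group is nonempty. The expected number of nonempty groups is $\nu_i$ if $\nu_i\le1$, and at most $2$ otherwise. Therefore
\[
\bbE\osc\sum_{s\in I}\xi_s\le48\kappa\sum_{i\ge0}2^i\nu_i^{1/2+\delta}.
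\]
Put $k:=|I|$ and $H^2:=\frac1k\sum_{s\in I}\bbE h_s^2$, so that $\nu_i\le k$ and $\sum_i4^i\nu_i\le kH^2$. The terms with $2^i\le H$ add up to at most $2Hk^{1/2+\delta}$. By Cauchy--Schwarz, the others add up to at most
\[
(kH^2)^{1/2}\Big(\sum_{i:\,2^i>H}(kH^24^{-i})^{2\delta}\Big)^{1/2}\le\frac{Hk^{1/2+\delta}}{(1-2^{-4\delta})^{1/2}}\le C\delta^{-1/2}Hk^{1/2+\delta}.
\]

(c) For $j<n$, write $a_j^\beta=\sum_{k=1}^n\mu_k\one\{j<k\}$ with $\mu_k\ge0$. Then $N_t(a^\beta)\le\sum_k\mu_k\osc\sum_{s\in I_{t,k}}\xi_s$, where $I_{t,k}:=\{s\ge1:t-k<s\le t\}$. For fixed $k$, each $s$ lies in at most $k$ of these intervals. Part (b) and Cauchy--Schwarz in $t$ thus give
\[
\sum_{t=1}^n\bbE N_t(a^\beta)\le C\kappa\delta^{-1/2}nH_n\sum_{k=1}^n\mu_kk^{1-\alpha}.
\]
The last sum equals $\sum_{j<n}a_j^\beta\big((j+1)^{1-\alpha}-j^{1-\alpha}\big)\le\sum_{j<n}(j+1)^{\beta-1-\alpha}\le n^{\beta-\alpha}/(\beta-\alpha)$.
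\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\psi_t(p):=\rho^*-\rew(\pi_t)+p^\top(\con(\pi_t)-v^*)$, which is $2$-Lipschitz in $p$. The prices satisfy $\|p_t\|\le L+\zeta$ and $\|p_{t+1}-p_t\|\le(1+\zeta)G\eta$. Fix an integer $k\le T$, and apply Lemma~\ref{lem:population} with $n=T-1$, $a_j=\one\{j<k\}$ and $b_t=1/\min\{t,k\}$. The $t$th term on the left is an average of values $\psi_{t+1}(p_s)$ with $t+1-s\le k$, so it is within $\calO(\eta k)$ of $\psi_{t+1}(p_{t+1})$. By Lemma~\ref{lem:noise}(a), the $t$th term on the right has expectation $\calO(\min\{t,k\}^{-\alpha})$. Since $\pi_t$ and $p_t$ are $\calF_{t-1}$-measurable,
\begin{equation}\label{eq:primal}
\rho^*-\bbE[\ravg]+\frac1T\bbE\sum_{t=1}^Tp_t^\top(v_t-v^*)=\frac1T\bbE\sum_{t=1}^T\psi_t(p_t)\le\calO(k^{-\alpha}+\eta k).
\end{equation}

The dual side is handled as in \citet{LG22}. Apply the standard regret bound for projected gradient descent to each update in \eqref{eq:pgd}, and take the supremum over comparators. This gives
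\[
\frac1T\sum_{t=1}^T\big(p_t^\top v_t-(-u)^*(\lambda_t)-\zeta d_\calV^*(\theta_t)\big)\ge-u(\vavg)+\zeta d_\calV(\vavg)-\calO\Big(\eta+\frac1{\eta T}\Big).
\]
Since $v^*\in\calV$, the Fenchel--Young inequality gives $p_t^\top v^*-(-u)^*(\lambda_t)-\zeta d^*_\calV(\theta_t)\le-u(v^*)$. Combining these with \eqref{eq:primal}, we obtain $\Reg_\zeta\le\calO(k^{-\alpha}+\eta k+1/(\eta T))$. Take $k=\min\{T,\lceil\eta^{-1/(1+\alpha)}\rceil\}$, and note that $T^{-\alpha}\le T^{-\alpha/(1+2\alpha)}\le\max\{\eta^{\alpha/(1+\alpha)},1/(\eta T)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use two instances. In both, $V_t=1$, the set $\calS$ is an interval, and $w^*$ returns one of its endpoints. We have $\Lambda=\{0\}$, $\Theta=[0,1]$ and $d_\calV^*(\theta)=\theta/2$, with gradient $1/2$. Hence \eqref{eq:pgd} reads
\[
p_t=\zeta\theta_t,\qquad\theta_{t+1}=\Proj_{[0,1]}\big(\theta_t+\eta(w_t-\tfrac12)\big).
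\]
Let $\epsilon:=c_0/(2500\zeta^2)$, where $c_0\in(0,1]$ is the absolute constant in Step 2 below.

\emph{Small step-sizes: $\eta^{4/3}T<\epsilon^{-2}$.}
Take $\calS=[1/2,1]$ and $r_t=1/2$, so that $\OPT=1/4$. If $w_t=1$ in exactly $n$ rounds, the penalized regret is $(\zeta-\frac12)n/(2T)\ge\zeta n/(4T)$. If $n<1/(\zeta\eta)$, then all prices are below $1/2$, all labels are positive, and each of the three losses chooses $w_t=1$ for $t\ge2$. Thus $n\ge\min\{T-1,1/(\zeta\eta)\}$ and $\Reg_\zeta\ge\frac18\min\{1,1/(\eta T)\}$. This suffices because $\eta^{1/3}\le\epsilon^{-2}/(\eta T)$.

\emph{Large step-sizes: $\eta^{4/3}T\ge\epsilon^{-2}$.}
Take $\calS=[0,1]$, and let $r_t$ be uniform on $[\rho-\frac12,\rho+\frac12]$ with $\rho:=\epsilon\eta^{1/3}$. Then $\OPT=\rho/2$, and
\begin{equation}\label{eq:regime}
\max\{1/\eta,\sqrt T\}\le\rho T\le\epsilon T.
\end{equation}
We show that a constant fraction of the budget goes unused.

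Let $\phi(c):=c$ for the SPO and least squares losses and $\phi(c):=\frac12\sign(c)$ for SPO+, and put $D_t:=\sum_{s\le t}\phi(c_s)$. Then $w_{t+1}=1$ if $D_t>0$, and $w_{t+1}=0$ if $D_t<0$. This is immediate for the first two losses. The SPO+ loss equals $(c-2\hat c)^+$ for $c>0$ and $(2\hat c-c)^+$ for $c<0$. Its sum over the sample is therefore convex with derivative $-4D_t$ at $\hat c=0$, which gives the same conclusion.

\emph{Step 1: prices are small on average.}
Let $\Sigma:=\sum_{t\le T}\theta_t$. The drift $\bbE[\phi(c_t)\mid\calF_{t-1}]$ equals $\rho-p_t$ or $\max\{\rho-p_t,-\frac12\}$, according to the loss. In both cases it lies in $[-\zeta\theta_t,\ \rho-\theta_t/2]$, so $\bbE D_T\le\rho T-\bbE\Sigma/2$. Let $M_t$ be the martingale part of $D_t$, whose increments are bounded by $1$. Let $t_1$ be the last time in $\{0,\dots,T\}$ with $D_{t_1}\ge0$. Then $w_t=0$ for $t_1+2\le t\le T$, and so
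\[
\sum_{t=t_1+1}^T\theta_t\le1+\sum_{i\ge0}(1-i\eta/2)^+\le3/\eta.
\]
It follows that $D_T\ge-3\zeta/\eta-2\max_{t\le T}|M_t|$. Doob's inequality and \eqref{eq:regime} now give
\begin{equation}\label{eq:Sigma}
\bbE\Sigma\le2\rho T+6\zeta/\eta+8\sqrt T\le16\zeta\rho T.
\end{equation}

\emph{Step 2: noise produces long runs.}
Call round $t$ \emph{idle} if $\theta_t=0$ and $w_t=0$. Write $\phi(c_t)=X_t+J_t$ with $X_t:=\phi(r_t-\rho)$. The $X_t$ are i.i.d., uniform on $[-\frac12,\frac12]$ or on $\{\pm\frac12\}$, and
\[
\bbE\big[|J_t|\bigm|\calF_{t-1}\big]\le|\rho-p_t|\le\rho+\zeta\theta_t.
\]
Let $k:=2\lceil\eta^{-2/3}\rceil$, so that $2\eta^{-2/3}\le k\le4\eta^{-2/3}\le T/2$. Consider a window $W=\{t_0+1,\dots,t_0+2k\}$. Let $\sigma=1$ if $D_{t_0}\ge0$ and $\sigma=-1$ otherwise, and let $E$ be the event that
\[
\sigma(X_{t_0+1}+\dots+X_{t_0+j})\ge\sqrt k/4\qquad\text{for all }k\le j\le2k.
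\]
By symmetry, the probability of $E$ depends only on $k$ and on which of the two laws is used. It is positive for each $k$, and it has a positive limit as $k\to\infty$ by Donsker's theorem. Hence it is at least an absolute constant $c_0>0$. We claim that on $E$,
\begin{equation}\label{eq:window}
\#\{\text{idle rounds in }W\}+4\eta^{-1/3}\sum_{t\in W}(\theta_t+|J_t|)\ge k/2.
\end{equation}
This holds if $\sum_{t\in W}|J_t|\ge\sqrt k/4$, because $\sqrt k\le2\eta^{-1/3}$. Otherwise $\sigma D_{t_0+j}>0$ for $k\le j\le2k$, so $w_t$ is constant on the last $k$ rounds of $W$. Number these rounds $1,\dots,k$. There are three cases.
\begin{itemize}
\item If the constant is $1$, then $\theta\ge\min\{1,k\eta/4\}\ge\eta^{1/3}/2$ in each of the last $k/2$ rounds.
\item If it is $0$ and $\theta=0$ in round $k/2+1$, then the last $k/2$ rounds are idle.
\item If it is $0$ and $\theta>0$ in round $k/2+1$, then $\theta\ge(k/2+1-i)\eta/2$ in round $i\le k/2$. These values add up to at least $(k/2)^2\eta/4\ge(k/2)\eta^{1/3}/4$.
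\end{itemize}
Each case gives \eqref{eq:window}. Let $I$ be the total number of idle rounds. There are at least $T/(4k)$ disjoint windows. Summing over them and using \eqref{eq:Sigma}, we get
\[
\bbE I\ge\frac{c_0T}8-4\eta^{-1/3}\big(\rho T+(1+\zeta)\bbE\Sigma\big)\ge\frac{c_0T}8-132\zeta^2\epsilon T.
\]

\emph{Step 3: the budget of idle rounds is not recovered.}
The update satisfies
\[
\theta_{t+1}-\theta_t\ge\eta(w_t-\tfrac12)+\tfrac\eta2\one\{t\text{ is idle}\}-\tfrac\eta2\one\{\theta_{t+1}=1\},
\]
and $\theta_{t+1}=1$ for at most $\Sigma+1$ values of $t\le T$. Summing over $t$ and using \eqref{eq:regime} and \eqref{eq:Sigma},
\[
\bbE\sum_{t=1}^T(\tfrac12-w_t)\ge\frac{\bbE I-\bbE\Sigma-1}2-\frac1\eta\ge\frac{c_0T}{16}-76\zeta^2\epsilon T\ge\frac{c_0T}{32}.
\]
Since $r_t$ is independent of $w_t$, we obtain $\OPT-\bbE[\ravg]\ge c_0\rho/32=c_0\epsilon\eta^{1/3}/32$. This suffices because $\eta^{1/3}\ge1/(\eta T)$. Finally, every round has nonnegative conditional expected reward, so stopping early cannot increase the expected total.
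\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assumption~\ref{as:complexity} remains true when $\alpha$ is lowered to $1/2-\delta$, and $T^{-1/2+\delta}\le3T^{-\alpha}$. We may therefore assume that $\alpha=1/2-\delta$ with $\delta\in(0,1/2)$. Until the last step of the proof, the algorithm runs for all $T$ rounds. Define
\[
\Delta_t:=\OPT-\rew(\pi_t)-u(z_t),\qquad\bar e_t:=\con(\pi_t)-z_t=\bbE[e_t\mid\calF_{t-1}],
\]
and note that $\|e_t\|\le2$. Apply Lemma~\ref{lem:leader} to $y_s(z)=u(z)+p_s^\top z$ with the comparator $v^*\in\calZ$, and add the result to Lemma~\ref{lem:population}. On every sample path, for all admissible $a,b$ and all $n<T$,
\begin{equation}\label{eq:master}
\sum_{t=1}^nb_t\Big(A_t(a)\Delta_{t+1}+(a*p)_t^\top\bar e_{t+1}\Big)\le\sum_{t=1}^nb_tN_t(a).
\end{equation}
Assumption~\ref{as:dual} gives $\rho+u(z)\le\OPT+\Gamma\|v-z\|$ for $(\rho,v)\in\calK$ and $z\in\calZ$. By the minimax theorem, there is a vector $p^*$ with $\|p^*\|\le\Gamma$ such that $\rho+u(z)-p^{*\top}(v-z)\le\OPT$ on $\calK\times\calZ$. In particular,
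\begin{equation}\label{eq:pstar}
\Delta_t\ge-p^{*\top}\bar e_t.
\end{equation}

\begin{lemma}\label{lem:prices}
Under the hypotheses of Theorem~\ref{thm:main}, $H_n\le C\Gamma/\delta$ for every $n\le T$.
\end{lemma}

\begin{proof}
We have $H_1=1$, so let $n\ge2$. Put $\epsilon:=\delta/2$, $a':=a^{1/2-\epsilon}$, $R:=1-1/n$ and $f_t:=(a^{1-\epsilon}*e)_t$. Then $(a'*p)_t=\eta f_{t-1}$. Since $a^{1-\epsilon}$ is admissible and starts at $1$, we have $\|f_t-f_{t-1}\|\le4$, and so $|(f_t-f_{t-2})^\top e_t|\le16$.

Use \eqref{eq:master} up to time $n-1$, with the kernel $a'$ and $b_t=R^{2(t+1)}$. Insert \eqref{eq:pstar} and take expectations, which allows $\bar e_t$ to be replaced by $e_t$. Bounding the noise by Lemma~\ref{lem:noise}(c), where $\beta-\alpha=\epsilon$, gives
\begin{equation}\label{eq:energy}
\eta\,\bbE\sum_{t=1}^nR^{2t}f_t^\top e_t\le16\eta n+\Gamma\,\bbE\Big\|\sum_{t=2}^nR^{2t}A_{t-1}(a')\,e_t\Big\|+C\kappa\delta^{-3/2}H_nn^{1+\epsilon}.
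\end{equation}
Let $\hat e(\omega):=\sum_{t=1}^ne_t\omega^t$, let $\langle\cdot\rangle$ denote the average over the circle $|\omega|=R$, and put
\[
J:=\big\langle|1-\omega|^{\epsilon-1}\|\hat e(\omega)\|^2\big\rangle.
\]
We compare three quantities with $J$ by Parseval's identity.

First, $f_1,\dots,f_n$ are the coefficients of $\omega,\dots,\omega^n$ in $(1-\omega)^{\epsilon-1}\hat e(\omega)$. The number $1-\omega$ has positive real part. If $\varphi$ is its principal argument, concavity of the cosine gives $\cos((1-\epsilon)\varphi)\ge(1-\epsilon)\cos\varphi+\epsilon\ge\epsilon$. Hence
\[
\sum_{t=1}^nR^{2t}f_t^\top e_t=\big\langle\operatorname{Re}\big[(1-\omega)^{\epsilon-1}\big]\,\|\hat e\|^2\big\rangle\ge\epsilon J.
\]

Second, $A_{t-1}(a')$ is the coefficient of $\omega^t$ in $\omega^2(1-\omega)^{\epsilon-3/2}$. By Cauchy--Schwarz,
\[
\Big\|\sum_{t=2}^nR^{2t}A_{t-1}(a')e_t\Big\|\le\big\langle|1-\omega|^{\epsilon-3/2}\|\hat e\|\big\rangle\le J^{1/2}\big\langle|1-\omega|^{\epsilon-2}\big\rangle^{1/2}\le CJ^{1/2}n^{(1-\epsilon)/2}.
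\]
The last step integrates the bound $|1-\omega|^2\ge n^{-2}+(\arg\omega)^2/5$ and uses $\epsilon\le1/4$.

Third, $p_{t+1}/\eta$ is the coefficient of $\omega^t$ in $(1-\omega)^{-1/2}\hat e(\omega)$ for $t\le n$. Since $R^{2n}\ge1/16$ and $|1-\omega|\ge1/n$,
\[
\sum_{t=1}^n\|p_t\|^2\le16\eta^2\big\langle|1-\omega|^{-1}\|\hat e\|^2\big\rangle\le16\eta^2n^\epsilon J.
\]

Let $X:=(\eta^2n^{\epsilon-1}\bbE J)^{1/2}$. The third estimate gives $H_n\le1+4X$. Multiply \eqref{eq:energy} by $\eta n^{\epsilon-1}$ and use the first two estimates:
\[
\epsilon X^2\le16\eta^2n^\epsilon+C\Gamma X+C\eta\kappa\delta^{-3/2}n^\delta(1+4X).
\]
By the choice of $\eta$, both $\eta^2n^\epsilon$ and $\eta\kappa\delta^{-3/2}n^\delta$ are at most $1$. Thus $\epsilon X^2\le C+C\Gamma X$, and so $X\le C\Gamma/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on the prices is Lemma~\ref{lem:prices}. Together with Lemma~\ref{lem:noise}(c), that lemma gives
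\begin{equation}\label{eq:noise}
\sum_{t=1}^n\bbE N_t(a^{1/2})\le Kn^{1+\delta}\quad\text{for all }n\le T,\qquad\text{where }K:=C\kappa\Gamma\delta^{-5/2}.
\end{equation}
Since $\|e_t\|\le2$, we also have
\begin{equation}\label{eq:square}
Q_{t-1}^\top e_{t+1}\ge\tfrac12\big(\|Q_{t+1}\|^2-\|Q_t\|^2\big)-6.
\end{equation}

\emph{Step 1: objective value.}
Use \eqref{eq:master} with $a=a^{1/2}$, $b_t=1/A_t$ and $n=T-1$. By \eqref{eq:sqrt},
\[
\bbE\sum_{t=2}^T\Delta_t+\eta\,\bbE\sum_{t=1}^{T-1}\frac{Q_{t-1}^\top e_{t+1}}{A_t}\le\sum_{t=1}^{T-1}\frac{\bbE N_t(a^{1/2})}{\sqrt t}\le CKT^{1/2+\delta},
\]
where the last inequality applies \eqref{eq:noise} on dyadic ranges of $t$. The weights $1/A_t$ are nonincreasing, so \eqref{eq:square} and summation by parts show that the second sum on the left is at least $-\frac12\|Q_1\|^2-12\sqrt T$. As $\eta\le1$ and $\Delta_1\le2(1+L)$, we obtain
\begin{equation}\label{eq:value}
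\frac1T\,\bbE\sum_{t=1}^T\Delta_t\le C\calE_T.
\end{equation}

\emph{Step 2: consumption errors.}
Let $q$ be the supremum of $(\bbE\|Q_\sigma\|^2)^{1/2}$ over stopping times $\sigma\in\{1,\dots,T\}$, so that $q\le2T$. For such a $\sigma$, use \eqref{eq:master} pathwise with $a=a^{1/2}$, $b\equiv1$ and $n=\sigma-1$. The event $\{t<\sigma\}$ lies in $\calF_t$, so \eqref{eq:sqrt}, \eqref{eq:pstar} and \eqref{eq:noise} give
\[
\eta\,\bbE\sum_{t=1}^{\sigma-1}Q_{t-1}^\top e_{t+1}\le\Gamma\,\bbE\Big\|\sum_{t=1}^{\sigma-1}A_te_{t+1}\Big\|+KT^{1+\delta}.
\]
By \eqref{eq:square}, the left side is at least $\frac\eta2(\bbE\|Q_\sigma\|^2-16T)$. The vector on the right equals $A_{\sigma-1}Q_\sigma-\sum_{t=1}^{\sigma-1}a^{1/2}_{t-1}Q_t$, whose expected norm is at most $4\sqrt T\,q$. Taking the supremum over $\sigma$ gives $\frac\eta2(q^2-16T)\le4\Gamma\sqrt T\,q+KT^{1+\delta}$. Therefore
\begin{equation}\label{eq:queue}
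q\le C\Big(\sqrt T+\frac{\Gamma\sqrt T}\eta+\sqrt{\frac{KT^{1+\delta}}\eta}\Big)\le C\kappa\Gamma\delta^{-2}T^{1/2+\delta}\le CT\calE_T.
\end{equation}

\emph{Step 3: soft constraints.}
Let $\bar z_t:=\frac1t\sum_{s\le t}z_s\in\calV$. Since $\vavg=\bar z_T+Q_T/T$, we have $d_\calV(\vavg)\le\|Q_T\|/T$. Concavity gives $u(\vavg)\ge\frac1T\sum_tu(z_t)-L\|Q_T\|/T$. Also, $\bbE[\ravg]=\frac1T\sum_t\bbE[\rew(\pi_t)]$. Both claims now follow from \eqref{eq:value} and \eqref{eq:queue}.

\emph{Step 4: hard constraints.}
If $\tau<T$, then
\[
\frac1T\sum_{s\le\tau}v_s=\frac\tau T\,\bar z_\tau+\Big(1-\frac\tau T\Big)\frac{Q_\tau}{T-\tau}\notin\calV.
\]
By convexity, $Q_\tau/(T-\tau)\notin\calV$, so $T-\tau\le\|Q_\tau\|/B_\calV$. Hence $\bbE[T-\tau]\le q/B_\calV$. The objective values of the stopped and unstopped runs differ by at most $(1+L)(T-\tau)/T$. The claim follows from Step 3 and \eqref{eq:queue}.
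\end{proof}

\end{document}
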